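# A dynamism threshold for separating flower and running intersection inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study cutting planes for the multilinear polytope of a hypergraph $G=(V,E)$ of unbounded rank. Del Pia, Khajavirad and Sahinidis proved that flower inequalities are NP-hard to separate. Their result leaves open whether a point that violates a flower inequality can be cut off efficiently by some other valid inequality. We show that the answer depends on the edge dynamism allowed for that inequality, that is, the ratio between the largest and the smallest nonzero absolute coefficient of an edge variable. Let $N=|V|+|E|$. For every fixed $\epsilon\in(0,1)$, it is strongly NP-hard to distinguish points that violate a flower inequality from points that satisfy all valid inequalities of edge dynamism at most $N^{1-\epsilon}$. The same reduction shows that running intersection inequalities, spanning-tree inequalities, and the Chvátal–Gomory cuts of the standard linearization are NP-hard to separate. The exponent is optimal unless P = NP: for arbitrary rank, we compute in polynomial time a valid inequality of edge dynamism at most $|E|$ that is violated at least as much as any flower, running intersection, or spanning-tree inequality.

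**Keywords** Multilinear polytope · Flower inequalities · Running intersection inequalities · Separation algorithm · Dynamism · Polynomial optimization

**Mathematics Subject Classification** 90C09 · 90C57 · 90C60

## 1 Introduction

Global solvers bound a polynomial optimization problem by replacing each product of variables with a new variable and then tightening the resulting linear relaxation with cutting planes. A family of cutting planes is useful for this purpose only if the points that violate it can be cut off quickly, by inequalities that the LP solver can handle. In this paper we show that, for the main families of cutting planes for multilinear sets of unbounded degree, these two requirements conflict, and we locate the threshold at which the conflict begins.

**Multilinear sets and polytopes** Let $G=(V,E)$ be a hypergraph whose edges have at least two nodes. Its *rank* $r$ is the largest cardinality of an edge, and we write $N:=|V|+|E|$. The *multilinear polytope* of $G$ [5] is
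$$
\mathrm{MP}_G:=\operatorname{conv}\Big\{z\in\{0,1\}^{V+E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.
$$
Together with the standard linearization, flower inequalities describe $\mathrm{MP}_G$ when $G$ is $\gamma$-acyclic [6]. Running intersection inequalities generalize them and do the same for kite-free $\beta$-acyclic hypergraphs [7]. A second generalization, the extended flower inequalities, captures the combined strength of all recursive McCormick relaxations [17,21]. Recently, Dettori and Di Gregorio [10] introduced spanning-tree inequalities, which are incomparable with running intersection inequalities. The experiments in [9,10] show that cuts of these types speed up solvers considerably.

**The complexity of separation** In [9, Theorem 1], Del Pia, Khajavirad and Sahinidis prove that it is NP-hard to decide whether a point of the standard linearization violates a flower inequality. They also separate running intersection inequalities in $O(|E|(r2^r|E|+2^{r^2}r^3))$ operations. Extended flower inequalities can likewise be separated in polynomial time when the rank is fixed [17]. The complete edge relaxation implies all running intersection inequalities, but its size is exponential in the rank [8,18]. In [10], the authors separate spanning-tree inequalities with a bounded number of edges, and leave open whether the whole family can be separated in polynomial time.

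Hardness of separation does not pass from a family to a larger one. For example, the clique inequalities of the stable set polytope are NP-hard to separate, yet they are implied by a tractable semidefinite relaxation [14]. Thus Theorem 1 of [9] does not tell us whether flower inequalities can be enforced efficiently by means of other inequalities.

**Dynamism of cutting planes** The *dynamism* of an inequality is the ratio between the largest and the smallest absolute value of a nonzero coefficient. Solvers commonly discard cuts of large dynamism for numerical reasons [11]. We define the *edge dynamism* in the same way, using only the coefficients of the variables $z_e$, $e\in E$. Either ratio is taken to be one if there is no nonzero coefficient to compare. The edge dynamism never exceeds the dynamism, and it equals one for flower, extended flower, running intersection, and spanning-tree inequalities.

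**Our contribution** Our main result (Theorem 1) is that, for every fixed $\epsilon\in(0,1)$, it is strongly NP-hard to distinguish a point that violates a flower inequality from a point that satisfies *every* valid inequality of edge dynamism at most $N^{1-\epsilon}$. This extends Theorem 1 of [9] from one family to all families of such inequalities that imply the flower inequalities, with arbitrary real coefficients. In particular, running intersection and extended flower inequalities are NP-hard to separate. The theorem also gives NP-hardness for the Chvátal–Gomory cuts of the standard linearization, and for spanning-tree inequalities, which answers the question of [10]. As in [9], the hard instances have unbounded rank.

We then show that the exponent cannot be improved (Theorem 2). For hypergraphs of any rank, we find in polynomial time a valid inequality of edge dynamism at most $|E|$ whose violation is at least that of every inequality in the four families. Unlike the algorithm of [9], ours has no exponential dependence on the rank. In exchange, the inequality that it returns may lie outside these families. Our results are theoretical, and we report no computational experiments.

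**Related techniques** The hardness proof uses the lossless expanders of Guruswami, Umans and Vadhan [15] and local distributions in the style of Sherali and Adams [22]. It does not use the PCP theorem. The principle that a relaxed solution of small support can be decoded into a true solution underlies the combinatorial gap theorem of Barto and Kozik [2] and the recent direct reductions to the closest vector problem (see the exposition in [13]). Lin and Zheng [19] apply linear hash functions to a vector sum problem to prove hardness of parameterized set cover. We amplify the gap by composing a linear system with itself, in the spirit of [1]. The algorithm combines Wong's flow formulation for directed Steiner trees [24] with a form of probing [20].

**Organization** Section 2 presents the four families in a common form. Section 3 contains the hardness theorem, its consequences, and its proof. Section 4 gives the algorithm and the resulting threshold.

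## 2 Flower and running intersection inequalities

The *standard linearization* $\mathrm{MP}^{\mathrm{LP}}_G$ is the polytope defined by
$$
z_v\le 1\ \ (v\in V),\qquad -z_e\le 0,\quad \sum_{v\in e}z_v-z_e\le |e|-1\ \ (e\in E),\qquad z_e-z_v\le 0\ \ (v\in e\in E). \tag{1}
$$
We call an inequality $\alpha^\top z\le\beta$ *valid* if it holds on $\mathrm{MP}_G$. Its *violation* by a point $\bar z$ is $\alpha^\top\bar z-\beta$.

It is convenient to use the complemented variables $y:=\mathbf 1-z$. In these variables, the vertices of $\mathrm{MP}_G$ are the binary vectors $y^Z$, $Z\subseteq V$, where $y^Z_v=1$ exactly when $v\in Z$, and $y^Z_e=1$ exactly when $e\cap Z\neq\emptyset$.

**Definition 1** Let $e_0,e_1,\dots,e_t$ be distinct edges, where $t\ge0$. For $k=1,\dots,t$, let $w_k$ be either the symbol $\emptyset$ or a node of $e_k\cap(e_1\cup\dots\cup e_{k-1})$, and put $y_\emptyset:=0$. We call
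$$
y_{e_0}\le \sum_{v\in e_0\setminus(e_1\cup\dots\cup e_t)}y_v+\sum_{k=1}^t\big(y_{e_k}-y_{w_k}\big) \tag{2}
$$
a *forest inequality* with *center* $e_0$ and *neighbors* $e_1,\dots,e_t$.

Substituting $y=\mathbf 1-z$ shows that the known families are the following special cases, all with $t\ge1$.

- *Flower inequalities*, as defined in [9]: every $w_k$ is $\emptyset$, and the sets $e_0\cap e_k$ are pairwise disjoint and have at least two nodes each.
- *Extended flower inequalities* [17]: every $w_k$ is $\emptyset$, and each neighbor contains at least two nodes of $e_0$ that lie in no other neighbor.
- *Running intersection inequalities*, as defined in [9]: the sets $e_0\cap e_k$ have at least two nodes each, and none contains another. For $k\ge2$, the set $e_0\cap e_k\cap(e_1\cup\dots\cup e_{k-1})$ is contained in a single earlier neighbor. The node $w_k$ is chosen in this set if it is nonempty, and $w_k=\emptyset$ otherwise.
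- *Spanning-tree inequalities* [10]: $w_k\ne\emptyset$ for all $k\ge2$, and the neighbors cover at least two nodes of $e_0$.

Every forest inequality has edge dynamism one. Its validity follows from Proposition 2 in Sect. 4.

## 3 Separation with bounded dynamism over general hypergraphs

We consider a version of the separation problem in which the algorithm is free to choose its cut.

**The $\Delta$-separation problem** Fix a family of valid inequalities and a bound $\Delta$, which may depend on $G$. The input is a hypergraph $G$ and a rational point $\bar z\in\mathrm{MP}^{\mathrm{LP}}_G$. The task is either to assert correctly that $\bar z$ satisfies the whole family, or to return any valid inequality of edge dynamism at most $\Delta$ that is violated by $\bar z$. If both answers are possible, either is accepted.

For the families of Sect. 2, an ordinary separation algorithm solves this problem for every $\Delta\ge1$. The following is our main result.

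**Theorem 1** *Fix $\epsilon\in(0,1)$. Given a hypergraph $G=(V,E)$, an edge $e_0\in E$, and a rational point $\bar z\in\mathrm{MP}^{\mathrm{LP}}_G$, it is strongly NP-hard to distinguish between the following cases:*

(C1) *The point $\bar z$ violates a flower inequality and a spanning-tree inequality, both centered at $e_0$.*

(C2) *Every valid inequality $\alpha^\top z\le\beta$ that is violated by $\bar z$ has $\alpha_{e_0}<0$, and has $0<|\alpha_e|<|\alpha_{e_0}|/N^{1-\epsilon}$ for some $e\in E$.*

In case (C2), the point $\bar z$ satisfies all valid inequalities of edge dynamism at most $N^{1-\epsilon}$. This gives both statements of Theorem 1 in [9], and also the following.

**Corollary 1** *Fix $\epsilon\in(0,1)$. For each hypergraph $G$, let $\mathcal F_G$ be a family of valid inequalities of edge dynamism at most $N^{1-\epsilon}$. Suppose that $\mathcal F_G$, together with (1), implies all flower inequalities or all spanning-tree inequalities. Then it is strongly NP-hard to decide, given $G$ and $\bar z\in\mathrm{MP}^{\mathrm{LP}}_G$, whether $\bar z$ violates an inequality of $\mathcal F_G$. In particular, this holds for extended flower, running intersection, and spanning-tree inequalities.*

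Running intersection and spanning-tree inequalities are Chvátal–Gomory cuts for (1) [4,10]. The precise form of (C2) lets us treat this larger family as well.

**Corollary 2** *It is strongly NP-hard to decide, given $G$ and $\bar z\in\mathrm{MP}^{\mathrm{LP}}_G$, whether $\bar z$ violates a Chvátal–Gomory cut for (1).*

*Proof* In case (C1), such a cut is violated by [10, Theorem 1]. Assume (C2). Since (1) has integral data, its Chvátal closure is defined by (1) and the cuts $\alpha^\top z\le\beta$ obtained with multipliers in $[0,1)$; see [3, Chapter 5]. Exactly two inequalities of (1) have a negative coefficient on $z_{e_0}$, and this coefficient is $-1$. Hence such a cut has $\alpha_{e_0}>-2$, and $\alpha$ is integral. If the cut were violated, (C2) would give $\alpha_{e_0}=-1$ and $0<|\alpha_e|<1$ for some edge $e$, which is impossible. $\square$

The rest of this section proves Theorem 1. As in [9], we start from 3-Dimensional Matching (3DM), which is NP-hard [16]. An instance consists of three disjoint sets of $n$ elements and a list of triples, each with one element from every set. The question is whether there is a perfect matching, that is, a set of $n$ triples covering all elements.

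Fix an integer $m\ge2$, to be chosen later as a function of $\epsilon$. We may assume that every element lies in some triple. By adding disjoint triples on new elements, we may also assume that $n$ is a power of two and $n\ge3m$; in particular, $n\ge8$. For $i\in[n]:=\{1,\dots,n\}$, let $X_i\subseteq\mathbb F_2^{3n}$ be the set of incidence vectors of the triples that contain the $i$-th element of the first set. For nonempty $I\subseteq[n]$, let $X_I:=\{\sum_{i\in I}x_i: x_i\in X_i\}$. If $n$ triples cover each of the $3n$ elements an odd number of times, then they cover each exactly once. Therefore a perfect matching exists if and only if $\mathbf 1\in X_{[n]}$.

We will compute hash values of the sum $x_1+\dots+x_n$ along a binary tree and relax this computation to a system of local distributions. If there is no perfect matching, we show that the distribution of some hash value has large support, and hence a small positive probability. Composing the system with itself makes this probability almost as small as the inverse of the size of the system. Finally, we turn the variables of the system into the coefficients of a cut.

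### 3.1 Linear hash functions

Define
$$
q:=n^{m+9},\qquad K:=n^{m^2},\qquad \theta:=n^{-7},\qquad R:=\mathbb F_q^m. \tag{3}
$$
In probabilities and expectations, $a$ and $b$ denote independent uniform elements of $\mathbb F_q$.

**Lemma 1** *One can construct, in time polynomial in $n$, additive maps $H_a:\mathbb F_2^{3n}\to R$, $a\in\mathbb F_q$, such that*
$$
\mathbb E_a\,|H_a(S)|\ge(1-\theta)|S|\qquad\text{for all } S\subseteq\mathbb F_2^{3n}\text{ with }|S|\le K. \tag{4}
$$

*Proof* We use Theorem 3.3 of [15], which states the following. Let $Q$ be an irreducible polynomial of degree $\ell$ over $\mathbb F_q$, and let $h$ be a positive integer. For a polynomial $f$ over $\mathbb F_q$ of degree less than $\ell$, put $f_i:=f^{h^i}\bmod Q$ and $H_a(f):=(f_0(a),\dots,f_{m-1}(a))$. Then every set $S$ of at most $h^m$ such polynomials satisfies
$$
\sum_{a\in\mathbb F_q}|H_a(S)|\ge\big(q-(\ell-1)(h-1)m\big)|S|.
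$$
Take $\ell=3n$ and $h=n^m$, and view a vector of $\mathbb F_2^{3n}$ as a list of coefficients. Then $h^m=K$ and $(\ell-1)(h-1)m/q\le 3m/n^8\le\theta$, which gives (4). The maps are additive because $q$ and $h$ are powers of two. In characteristic two, the field $\mathbb F_q$ and the polynomial $Q$ can be constructed deterministically in polynomial time [23]. $\square$

The next lemma says that a random vector whose hash value usually lies in a small set can usually be recovered from that value.

**Lemma 2** *Let $\nu$ be a probability distribution on a set $X\subseteq\mathbb F_2^{3n}$, and let $B_a\subseteq R$, $a\in\mathbb F_q$, satisfy $|B_a|\le K/4$. Then there are maps $\phi_a:R\to X$ such that, for $x$ drawn from $\nu$ independently of $a$,*
$$
\Pr\big[\phi_a(H_a(x))\ne x\big]\le\theta+2\Pr\big[H_a(x)\notin B_a\big].
$$

*Proof* Order $X$ by nonincreasing probability. Let $\phi_a(\xi)$ be the first $x\in X$ with $H_a(x)=\xi$, or an arbitrary element of $X$ if there is none. The distribution $\nu$ is a convex combination of uniform distributions on initial segments $S$ of the order. With the maps $\phi_a$ fixed, both sides of the inequality are affine in the distribution of $x$. We may therefore assume that $x$ is uniform on such a segment $S$.

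Exactly $|H_a(S)|$ elements $x\in S$ satisfy $\phi_a(H_a(x))=x$. If $|S|\le K$, the left-hand side is thus at most $\theta$ by (4).

If $|S|>K$, the uniform distribution on $S$ is the average of the uniform distributions on its subsets $S'$ of size $K$. At least $|H_a(S')|-K/4$ elements of $S'$ are mapped outside $B_a$. By (4), $\Pr[H_a(x)\notin B_a]\ge 1-\theta-1/4\ge1/2$, so the right-hand side is at least one. $\square$

### 3.2 Reduction to local distributions

Let $\mathcal T$ be the set of intervals obtained from $[n]$ by repeated halving, including $[n]$ and the singletons. We introduce a *symbol* $x_i$ with domain $X_i$ for each $i\in[n]$, and a symbol $s_{I,a}$ with domain $R$ for each $I\in\mathcal T$ and $a\in\mathbb F_q$. Consider the relations
$$
s_{\{i\},a}=H_a(x_i),\qquad s_{I,a}=s_{I_1,a}+s_{I_2,a},\qquad s_{[n],a}=H_a(\mathbf 1), \tag{5}
$$
for all $a\in\mathbb F_q$, all $i\in[n]$, and all $I\in\mathcal T$ with halves $I_1,I_2$. If there is a perfect matching, then (5) has a solution, because the maps $H_a$ are additive.

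A *window* is a set of at most six symbols. A *state* of a window $W$ is an assignment of values to its symbols that satisfies every relation in (5) whose symbols all lie in $W$. The restriction of a state to a smaller window is again a state. The empty window has one state, denoted by $\emptyset$.

We write $\operatorname{dist}(\mu,\mu'):=\frac12\|\mu-\mu'\|_1$ for the total variation distance. It bounds the difference between the probabilities of any event, and it does not increase when the same map is applied to both distributions. The distance between the laws of two jointly distributed random variables is at most the probability that they differ.

A *local system* consists of a probability distribution $\mu_W$ on the states of each nonempty window $W$ such that, whenever $\emptyset\ne W'\subseteq W$, the marginal of $\mu_W$ on $W'$ is within distance $\theta$ of $\mu_{W'}$.

**Lemma 3** *Suppose that there is no perfect matching. Then in every local system there is a symbol $s_{I,a}$ such that the support of $\mu_{\{s_{I,a}\}}$ has more than $K/4$ elements.*

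*Proof* Let $B_{I,a}\subseteq R$ be the support of $\mu_{\{s_{I,a}\}}$, and assume for a contradiction that $|B_{I,a}|\le K/4$ for all $I$ and $a$. Let $\mu_I^{ab}$ be the law of the pair $(s_{I,a},s_{I,b})$ under $\mu_{\{s_{I,a},s_{I,b}\}}$, where $a=b$ is allowed. For a distribution $\nu$ on $\mathbb F_2^{3n}$, let $H_{ab}(\nu)$ be the law of $(H_a(x),H_b(x))$ for $x$ drawn from $\nu$. We prove by induction that for each $I\in\mathcal T$ there is a distribution $\nu_I$ on $X_I$ with
$$
\mathbb E_{a,b}\operatorname{dist}\big(\mu_I^{ab},H_{ab}(\nu_I)\big)\le2\theta|I|^6. \tag{6}
$$

**Singletons** For $I=\{i\}$, take $\nu_I:=\mu_{\{x_i\}}$. Every state of $W=\{x_i,s_{I,a},s_{I,b}\}$ satisfies $(s_{I,a},s_{I,b})=(H_a(x_i),H_b(x_i))$. The law of this pair under $\mu_W$ is within $\theta$ of both $\mu_I^{ab}$ and $H_{ab}(\nu_I)$. This proves (6).

**Decoding the two halves** Let $I$ have halves $I_1,I_2$ that satisfy (6), and put $\eta:=2\theta(|I|/2)^6\ge\theta$. Fix $j\in\{1,2\}$. Under $\mu_{I_j}^{ab}$, the first coordinate lies outside $B_{I_j,a}$ with probability at most $\theta$. By (6), for $x$ drawn from $\nu_{I_j}$ we have
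$$
\Pr_{x,a}\big[H_a(x)\notin B_{I_j,a}\big]\le\theta+\eta\le2\eta.
$$
Lemma 2 gives maps $\phi^j_a:R\to X_{I_j}$ with $\Pr_{x,a}[\phi_a^j(H_a(x))\ne x]\le5\eta$.

Call a pair $(\xi,\zeta)\in R^2$ *good for* $(j,a,b)$ if there is an $x\in X_{I_j}$ with
$$
\phi_a^j(\xi)=\phi_b^j(\zeta)=x,\qquad H_a(x)=\xi,\qquad H_b(x)=\zeta.
$$
The pair $(H_a(x),H_b(x))$ is good whenever both $\phi^j_a$ and $\phi^j_b$ recover $x$. On average over $a$ and $b$, the pairs that are not good therefore have probability at most $10\eta$ under $H_{ab}(\nu_{I_j})$. By (6), they have average probability at most $11\eta$ under $\mu^{ab}_{I_j}$.

Consider the window
$$
W_{ab}:=\{s_{I,a},s_{I_1,a},s_{I_2,a},s_{I,b},s_{I_1,b},s_{I_2,b}\}.
$$
Let $\gamma_{ab}$ be the probability under $\mu_{W_{ab}}$ that, for some $j\in\{1,2\}$, the pair $(s_{I_j,a},s_{I_j,b})$ is not good for $(j,a,b)$. Then $\mathbb E_{a,b}\,\gamma_{ab}\le2(11\eta+\theta)\le24\eta$.

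**Combining the two halves** For $a\in\mathbb F_q$, define
$$
Y_a:=\phi_a^1(s_{I_1,a})+\phi_a^2(s_{I_2,a})\in X_I,
$$
and let $\nu^a$ be the law of $Y_a$ under $\mu_{\{s_{I_1,a},s_{I_2,a}\}}$. Note that $\nu^a$ does not depend on $b$. Under $\mu_{W_{ab}}$, the laws of $Y_a$ and $Y_b$ are within $\theta$ of $\nu^a$ and $\nu^b$, respectively.

In a state of $W_{ab}$ in which both pairs are good, we have $Y_a=Y_b$. By additivity and the second relation in (5), such a state also satisfies $(s_{I,a},s_{I,b})=(H_a(Y_a),H_b(Y_a))$. It follows that
$$
\operatorname{dist}(\nu^a,\nu^b)\le\gamma_{ab}+2\theta,\qquad
\operatorname{dist}\big(\mu_I^{ab},H_{ab}(\nu^a)\big)\le\gamma_{ab}+2\theta.
$$
Both distances have expectation at most $26\eta$. Hence some $c\in\mathbb F_q$ satisfies $\mathbb E_a\operatorname{dist}(\nu^a,\nu^c)\le26\eta$. With $\nu_I:=\nu^c$ we obtain
$$
\mathbb E_{a,b}\operatorname{dist}\big(\mu_I^{ab},H_{ab}(\nu_I)\big)
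\le \mathbb E_{a,b}\operatorname{dist}\big(\mu_I^{ab},H_{ab}(\nu^a)\big)+\mathbb E_a\operatorname{dist}(\nu^a,\nu^c)\le52\eta .
$$
Since $52\eta\le64\eta=2\theta|I|^6$, this proves (6).

**The interval $[n]$** By the last relation in (5), the distribution $\mu_{[n]}^{ab}$ is concentrated on $(H_a(\mathbf 1),H_b(\mathbf 1))$. For $x$ drawn from $\nu_{[n]}$, inequality (6) gives
$$
\Pr_{x,a}[H_a(x)\ne H_a(\mathbf 1)]\le2\theta n^6=2/n\le1/4.
$$
On the other hand, every $x\in X_{[n]}$ differs from $\mathbf 1$. Applying (4) to $\{x,\mathbf 1\}$ gives $\Pr_a[H_a(x)\ne H_a(\mathbf 1)]\ge1-2\theta>1/4$ for each such $x$, a contradiction. $\square$

### 3.3 Reduction to exact cover

We now compose the local system with itself. Each round conditions on a single symbol and not on a whole window. One round therefore multiplies the size by roughly $K$, and it divides the smallest positive entry by roughly the same factor.

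**Proposition 1** *Fix $\epsilon\in(0,1)$. From an instance of 3DM one can compute in polynomial time a matrix $A\in\{0,1\}^{U\times J}$ with no zero column, and polynomially bounded integers $\Delta$ and $T$ with $(2|U|+2|J|+2)^{1-\epsilon}\le\Delta\le T$, such that:*

(i) *If there is a perfect matching, then $A\lambda=\mathbf 1$ has a binary solution.*

(ii) *If there is no perfect matching, then no vector $\lambda$ with all entries in $\{0\}\cup[1/\Delta,\infty)$ satisfies $\|A\lambda-\mathbf 1\|_\infty\le1/T$.*

*Proof* Call a state of a window with one symbol a *literal*. The number of literals is at most $n^3+(2n-1)q|R|$, which is less than
$$
L:=n^{m^2+10m+11}.
$$
Thus there are at most $L^6$ windows, at most $L^6$ states in total, and at most $L^{m-1}$ sequences of fewer than $m$ literals.

**Construction** Introduce a variable $\lambda(\pi,\sigma)$ for each sequence $\pi$ of fewer than $m$ literals and each state $\sigma$ of a nonempty window. For a sequence $\pi$ of at most $m$ literals, we use $\lambda(\pi,\emptyset)$ as an abbreviation. It stands for the constant $1$ if $\pi$ is empty, and for the variable $\lambda(\pi',\sigma)$ if $\pi$ consists of $\pi'$ followed by the literal $\sigma$.

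For each sequence $\pi$ of fewer than $m$ literals, each pair of windows $W'\subsetneq W$, and each state $\sigma'$ of $W'$, write the equation
$$
\sum_{\sigma\text{ state of }W:\ \sigma|_{W'}=\sigma'}\lambda(\pi,\sigma)=\lambda(\pi,\sigma'). \tag{7}
$$
Next, for each variable add a complementary variable, together with the equation stating that the two sum to one. In each equation (7) whose right-hand side is a variable, add the complement of that variable to the left-hand side and replace the right-hand side by one. The resulting system has the form $A\lambda=\mathbf 1$, where $A$ is binary and has no zero column.

We have $|J|\le2L^{m+5}$ and $|U|\le L^{m+11}+L^{m+5}$, so $2|U|+2|J|+2\le L^{m+12}$. Set
$$
\Delta:=(K/n)^m=n^{m^3-m},\qquad T:=4L^6\Delta/\theta.
$$
Choose $m$ so large that $m^3-m\ge(1-\epsilon)(m+12)(m^2+10m+11)$. Then $\Delta$ and $T$ satisfy the stated bounds. Since $m$ depends only on $\epsilon$, the construction takes polynomial time.

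**Proof of (i)** Fix a solution of (5). Set $\lambda(\pi,\sigma)=1$ if $\sigma$ and all literals in $\pi$ agree with this solution, and $\lambda(\pi,\sigma)=0$ otherwise. This rule is consistent with the abbreviation $\lambda(\pi,\emptyset)$. Each window has exactly one state that agrees with the solution, so (7) holds. Giving the complementary variables the complementary values yields a binary solution of $A\lambda=\mathbf 1$.

**Proof of (ii)** Suppose that there is no perfect matching and that such a vector $\lambda$ exists. Each equation (7) is a row of $A\lambda=\mathbf 1$ or the difference of two rows, so it holds up to an error of $2/T$. We claim the following: if $\pi$ has fewer than $m$ literals and $d:=\lambda(\pi,\emptyset)>0$, then some literal $\sigma$ satisfies
$$
0<\lambda(\pi,\sigma)<dn/K. \tag{8}
$$

Since $d>0$, we have $d\ge1/\Delta$. For a nonempty window $W$, let $d_W$ be the sum of $\lambda(\pi,\sigma)$ over the states $\sigma$ of $W$. Equation (7) with $W'=\emptyset$ gives $|d_W-d|\le2/T\le d/2$. In particular $d_W\ge1/(2\Delta)$, and $\mu_W(\sigma):=\lambda(\pi,\sigma)/d_W$ is a probability distribution.

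Let $\emptyset\ne W'\subsetneq W$. Let $p$ and $p'$ be the vectors of left-hand and right-hand sides of (7), indexed by the states of $W'$. They are nonnegative, their sums are $d_W$ and $d_{W'}$, and $\|p-p'\|_1\le2L^6/T$. The marginal of $\mu_W$ on $W'$ is $p/d_W$, and
$$
\frac12\Big\|\frac p{d_W}-\frac{p'}{d_{W'}}\Big\|_1
\le\frac{|d_W-d_{W'}|+\|p-p'\|_1}{2d_{W'}}
\le\frac{\|p-p'\|_1}{d_{W'}}\le\frac{4L^6\Delta}{T}=\theta.
$$
Hence the distributions $\mu_W$ form a local system. By Lemma 3, some window $W$ with one symbol has more than $K/4$ states $\sigma$ with $\lambda(\pi,\sigma)>0$. The smallest of these values is less than $4d_W/K\le 6d/K\le dn/K$. This proves (8).

Start from the empty sequence and apply the claim $m$ times, each time appending the literal that it provides. We obtain a positive entry of $\lambda$ that is smaller than $(n/K)^m=1/\Delta$, a contradiction. $\square$

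### 3.4 Reduction to the separation problem

The reduction in [9] places the sets of a matching instance inside one large edge. We do the same with the columns of $A$. To control all valid inequalities, we also duplicate the nodes, give each column a private node, and choose $\bar z$ very close to a point of $\mathrm{MP}_G$.

*Proof of Theorem 1* Take $A$, $\Delta$ and $T$ from Proposition 1, with $0\notin J$, and let $\delta:=1/T$.

**The hypergraph and the point** The hypergraph $G$ has two nodes $v_i,v_i'$ for each $i\in U$, a node $u_j$ for each $j\in J$, and one more node $u_0$. Its edges are
$$
e_0:=\{v_i,v_i':i\in U\},\qquad e_j:=\{v_i,v_i':A_{ij}=1\}\cup\{u_j,u_0\}\quad(j\in J).
$$
Thus $N=2|U|+2|J|+2$ and $N^{1-\epsilon}\le\Delta$. For each $j\in J$, choose a row $i(j)$ with $A_{i(j)j}=1$. Let $\mathcal Z$ consist of the sets
$$
\emptyset,\qquad \{v_i\},\ \{v_i'\},\ \{v_i,v_i'\}\quad(i\in U),\qquad\{v_{i(j)},u_j\}\quad(j\in J).
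$$
Let $\chi$ be the unit vector of the coordinate $e_0$, and define
$$
\bar y:=\frac1{|\mathcal Z|}\Big(\delta\chi+\sum_{Z\in\mathcal Z}y^Z\Big),\qquad\bar z:=\mathbf 1-\bar y.
$$
The entries of $\bar z$ lie in $[0,1]$ and are multiples of $1/(T|\mathcal Z|)$. Hence the reduction is polynomial even if numbers are written in unary.

**The violated inequalities** Let $\alpha^\top z\le\beta$ be any valid inequality violated by $\bar z$. For $Z\subseteq V$, let $g(Z)\ge0$ be its slack at the vertex $\mathbf 1-y^Z$. Then
$$
g(Z)=g(\emptyset)+\sum_{v\in Z}\alpha_v+\sum_{e\in E:\ e\cap Z\ne\emptyset}\alpha_e. \tag{9}
$$
The slack at $\bar z$ equals $\big(\delta\alpha_{e_0}+\sum_{Z\in\mathcal Z}g(Z)\big)/|\mathcal Z|$, and it is negative. Hence $\alpha_{e_0}<0$. After scaling, we have $\alpha_{e_0}=-1$ and $\sum_{Z\in\mathcal Z}g(Z)<\delta$.

Put $\lambda_j:=\alpha_{e_j}$ for $j\in J$. The nodes $v_i$ and $v_i'$ lie in the same edges. The only edge containing $u_j$ is $e_j$, and it also contains $v_{i(j)}$. Therefore (9) gives
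$$
\begin{aligned}
(A\lambda)_i-1&=g(\{v_i\})+g(\{v_i'\})-g(\{v_i,v_i'\})-g(\emptyset),\\
\lambda_j&=g(\{u_j\})+g(\{v_{i(j)}\})-g(\{v_{i(j)},u_j\})-g(\emptyset).
\end{aligned}
$$
All values of $g$ are nonnegative, and all sets appearing here, except $\{u_j\}$, belong to $\mathcal Z$. We conclude that
$$
\|A\lambda-\mathbf 1\|_\infty<\delta\qquad\text{and}\qquad\lambda_j>-\delta\quad\forall j\in J. \tag{10}
$$
In particular $\lambda\ne0$, so every violated valid inequality involves at least two edge variables. Each inequality in (1) involves at most one. Thus $\bar z\in\mathrm{MP}_G^{\mathrm{LP}}$, whether or not there is a perfect matching.

**Instances with a perfect matching** Let $J^*$ be the support of a binary solution of $A\lambda=\mathbf 1$. The sets $e_0\cap e_j$, $j\in J^*$, partition $e_0$ and have at least two nodes each. Hence
$$
y_{e_0}\le\sum_{j\in J^*}y_{e_j}
$$
is a flower inequality. Every nonempty $Z\in\mathcal Z$ meets $e_0$ and exactly one edge $e_j$ with $j\in J^*$. So the inequality is tight at $y^Z$ for all $Z\in\mathcal Z$, and $\bar y$ violates it by $\delta/|\mathcal Z|$.

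All neighbors contain $u_0$. Choosing $w_k=u_0$ for all $k\ge2$ gives a spanning-tree inequality, which has the same violation because $\bar y_{u_0}=0$. Thus (C1) holds.

**Instances with no perfect matching** Consider a violated valid inequality, scaled as above. Suppose that every nonzero $\lambda_j$ satisfies $|\lambda_j|\ge 1/N^{1-\epsilon}$. Since $1/N^{1-\epsilon}\ge1/\Delta\ge\delta$, the second part of (10) shows that all entries of $\lambda$ lie in $\{0\}\cup[1/\Delta,\infty)$. The first part of (10) then contradicts Proposition 1(ii). Thus (C2) holds. $\square$

The node $u_0$ is needed only for the spanning-tree inequality. If it is deleted, the rest of the proof is unchanged, and the neighbors of the violated flower inequality become pairwise disjoint, as the original definition in [6] requires.

## 4 Separation with linear dynamism over general hypergraphs

We now show that the $\Delta$-separation problem is tractable for $\Delta=|E|$. We first embed the forest inequalities in a family that can be searched by linear programming. We then eliminate the small coefficients.

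Fix $e_0\in E$ and put $E':=E\setminus\{e_0\}$. Consider the directed graph whose vertices are a root $\rho$ and the elements of $V\cup E'$. It has an arc $(\rho,p)$ for each $p\in V\cup E'$, and arcs $(v,e)$ and $(e,v)$ whenever $v\in e\in E'$. For a vector $x$ of arc capacities, define
$$
\kappa_e(x):=x_{\rho e}+\sum_{v\in e}x_{ve}\qquad(e\in E').
$$
Let $P_{e_0}$ be the set of capacity vectors $x$, with entries in $[0,1]$, such that:

- $\kappa_e(x)\le1$ for all $e\in E'$;
- for each $v\in e_0$ separately, one unit of flow can be sent from $\rho$ to $v$ within the capacities $x$.

Using flow variables as in [24], the polytope $P_{e_0}$ has an extended formulation of polynomial size. With each $x\in P_{e_0}$ we associate the *flow inequality*
$$
y_{e_0}\le\sum_{p\in V\cup E'}x_{\rho p}\,y_p+\sum_{e\in E'}\sum_{v\in e}x_{ve}\,(y_e-y_v). \tag{11}
$$
Written as $\alpha^\top z\le\beta$, it has $\alpha_{e_0}=-1$ and $\alpha_e=\kappa_e(x)$ for $e\in E'$. When all $x_{ve}$ vanish, (11) expresses the familiar fractional subadditivity of coverage functions (see [12]).

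**Proposition 2** *Every flow inequality is valid. Every forest inequality centered at $e_0$ is the flow inequality of a binary vector $x\in P_{e_0}$, and if all its $w_k$ are $\emptyset$, then one can take $x_{ve}=0$ for all $v\in e\in E'$.*

*Proof* Let $y=y^Z$ for some $Z\subseteq V$. All terms on the right-hand side of (11) are nonnegative, so we may assume $y_{e_0}=1$. The set $S:=\{p\in V\cup E':y_p=1\}$ then contains a node of $e_0$. Hence the arcs entering $S$ have total capacity at least one. No arc $(e,v)$ enters $S$, because $v\in S$ implies $e\in S$. Each arc $(\rho,p)$ or $(v,e)$ that enters $S$ contributes its capacity to the right-hand side of (11). This proves validity.

Given a forest inequality (2), assign capacity one to the following arcs and capacity zero to all others:

- all arcs $(e,v)$;
- the arcs $(\rho,v)$ with $v\in e_0\setminus(e_1\cup\dots\cup e_t)$;
- for each $k$, the arc $(w_k,e_k)$ if $w_k\neq\emptyset$, and the arc $(\rho,e_k)$ otherwise.

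By induction on $k$, the vertex $e_k$ and all nodes of $e_k$ are reachable from $\rho$ along arcs of capacity one. So every node of $e_0$ is reachable. Moreover, $\kappa_e(x)$ is one if $e$ is a neighbor and zero otherwise. Thus $x\in P_{e_0}$, and (11) coincides with (2). $\square$

A most violated flow inequality with a given center is found by solving one linear program. Hence flow inequalities can be separated exactly in polynomial time, and the bound on the edge dynamism cannot be dropped from Corollary 1 unless P = NP. An optimal solution of this program may, however, give very small positive coefficients. The next lemma avoids them.

**Lemma 4** *Let $P$ be a rational polytope given by an extended formulation, and let $c$ be a rational vector. Let $\kappa_j$, $j\in J$, be rational linear forms with values in $[0,1]$ on $P$. Suppose that*
$$
P^*:=\{x\in P:\kappa_j(x)\in\{0,1\}\ \ \forall j\in J\}
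$$
*is nonempty. By solving at most $|J|^2+1$ linear programs, one can find in polynomial time a point $\hat x\in P$ such that*
$$
c^\top\hat x\le\min_{x\in P^*}c^\top x\qquad\text{and}\qquad\kappa_j(\hat x)\in\{0\}\cup[1/|J|,1]\quad\forall j\in J.
$$

*Proof* Start with $F:=J$. While $F\ne\emptyset$, compute for each $j\in F$ the value
$$
\tau_j:=\min\{c^\top x: x\in P,\ \kappa_j(x)=1,\ \kappa_i(x)=0\ \ \forall i\in J\setminus F\},
$$
where $\tau_j=+\infty$ if the program is infeasible. If all these values are finite, take one optimal solution of each program and record their average. In either case, delete from $F$ an index $j$ with the largest $\tau_j$. When $F$ is empty, record a minimizer of $c^\top x$ over $\{x\in P:\kappa_j(x)=0\ \forall j\in J\}$, provided this set is nonempty. Return a recorded point of least cost.

At a recorded average, $\kappa_j$ vanishes for $j$ outside the current set $F$ and is at least $1/|F|$ for $j\in F$. So every recorded point satisfies the condition on the forms $\kappa_j$.

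Let $x^*$ minimize $c^\top x$ over $P^*$, and let $F^*:=\{j:\kappa_j(x^*)=1\}$. If $F^*=\emptyset$, the last step records a point of cost at most $c^\top x^*$. Otherwise, consider the first iteration that deletes an index $j\in F^*$. At its start we have $F^*\subseteq F$, so $x^*$ is feasible for the program defining $\tau_j$. By the choice of $j$, every $i\in F$ satisfies $\tau_i\le\tau_j\le c^\top x^*$. This iteration therefore records an average of cost at most $c^\top x^*$. $\square$

**Theorem 2** *Given a hypergraph $G=(V,E)$ of arbitrary rank, an edge $e_0\in E$, and a rational point $\bar z\in[0,1]^{V+E}$, one can compute each of the following in polynomial time:*

(i) *A valid inequality $\alpha^\top z\le\beta$, with $\alpha_{e_0}=-1$ and $\alpha_e\in\{0\}\cup[1/|E|,1]$ for all other edges $e$, whose violation by $\bar z$ is at least that of every forest inequality centered at $e_0$.*

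(ii) *A valid inequality $\alpha^\top z\le\beta$, with $\alpha_{e_0}=-1$ and all other entries of $\alpha$ in $\{0\}\cup[1/N,1]$, whose violation by $\bar z$ is at least that of every flower and extended flower inequality centered at $e_0$.*

*Proof* Let $\bar y:=\mathbf 1-\bar z$, and let $c^\top x$ be the right-hand side of (11) at $\bar y$. The violation of (11) is then $\bar y_{e_0}-c^\top x$.

For (i), apply Lemma 4 to $P_{e_0}$ and the forms $\kappa_e$, $e\in E'$. For (ii), apply it to the face of $P_{e_0}$ on which all $x_{ve}$ vanish, with the forms $x_{\rho p}$, $p\in V\cup E'$. On this face, $\alpha_p=x_{\rho p}$ for all $p\in V\cup E'$.

In both cases, Proposition 2 shows that $P^*$ contains a vector for each inequality named in the statement. It also contains a vector for the forest inequality with $t=0$, so it is nonempty. The flow inequality of $\hat x$ has the required properties. $\square$

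To solve the $\Delta$-separation problem, we run this algorithm for every center. If one of the resulting inequalities is violated by $\bar z$, we return a most violated one. Otherwise, $\bar z$ satisfies the whole family. Conversely, an algorithm for $\Delta=N^{1-\epsilon}$ must return an inequality in case (C1) of Theorem 1, and cannot return one in case (C2). We obtain the following threshold.

**Corollary 3** *Consider flower, extended flower, running intersection, or spanning-tree inequalities over general hypergraphs. For each of these families, the $\Delta$-separation problem is solvable in polynomial time for $\Delta=|E|$, and hence for $\Delta=N$. For every fixed $\epsilon\in(0,1)$, it is strongly NP-hard for $\Delta=N^{1-\epsilon}$. For flower and extended flower inequalities, the statements for $\Delta=N$ and $\Delta=N^{1-\epsilon}$ also hold with dynamism in place of edge dynamism.*

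## References

1. Arora, S., Babai, L., Stern, J., Sweedyk, Z.: The hardness of approximate optima in lattices, codes, and systems of linear equations. J. Comput. Syst. Sci. **54**, 317–331 (1997)
2. Barto, L., Kozik, M.: Combinatorial gap theorem and reductions between promise CSPs. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2022)
3. Conforti, M., Cornuéjols, G., Zambelli, G.: Integer Programming. Springer, Cham (2014)
4. Del Pia, A., Di Gregorio, S.: Chvátal rank in binary polynomial optimization. INFORMS J. Optim. **3**, 315–349 (2021)
5. Del Pia, A., Khajavirad, A.: A polyhedral study of binary polynomial programs. Math. Oper. Res. **42**, 389–410 (2017)
6. Del Pia, A., Khajavirad, A.: The multilinear polytope for acyclic hypergraphs. SIAM J. Optim. **28**, 1049–1076 (2018)
7. Del Pia, A., Khajavirad, A.: The running intersection relaxation of the multilinear polytope. Math. Oper. Res. **46**, 1008–1037 (2021)
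8. Del Pia, A., Khajavirad, A.: The complete edge relaxation for binary polynomial optimization. arXiv:2507.12831 (2025)
9. Del Pia, A., Khajavirad, A., Sahinidis, N.V.: On the impact of running intersection inequalities for globally solving polynomial optimization problems. Math. Program. Comput. **12**, 165–191 (2020)
10. Dettori, G., Di Gregorio, S.: Spanning-tree inequalities for the multilinear polytope. arXiv:2612.45063 (2026)
11. Dey, S.S., Molinaro, M.: Theoretical challenges towards cutting-plane selection. Math. Program. **170**, 237–266 (2018)
12. Feige, U.: On maximizing welfare when utility functions are subadditive. SIAM J. Comput. **39**, 122–142 (2009)
13. Gao, S.: Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211 (2026)
14. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
15. Guruswami, V., Umans, C., Vadhan, S.: Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM **56**(4), Article 20 (2009)
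16. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
17. Khajavirad, A.: On the strength of recursive McCormick relaxations for binary polynomial optimization. Oper. Res. Lett. **51**, 146–152 (2023)
18. Khajavirad, A., Wang, Y.: Inference in higher-order undirected graphical models and binary polynomial optimization. arXiv:2405.09727 (2024)
19. Lin, B., Zheng, X.: Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623 (2026)
20. Savelsbergh, M.W.P.: Preprocessing and probing techniques for mixed integer programming problems. ORSA J. Comput. **6**, 445–454 (1994)
21. Schutte, E., Walter, M.: Relaxation strength for multilinear optimization: McCormick strikes back. arXiv:2311.08570 (2023)
22. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
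23. Shoup, V.: New algorithms for finding irreducible polynomials over finite fields. Math. Comp. **54**, 435–447 (1990)
24. Wong, R.T.: A dual ascent approach for Steiner tree problems on a directed graph. Math. Program. **28**, 271–287 (1984)
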